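# An Õ(ε^{-7/4}) Nonmonotone Adaptive Trust Region Algorithm with Scalar Models for Smooth Orthogonally Constrained Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**—The main theorem of Ding et al. states that the gradients of their nonmonotone adaptive trust region algorithm tend to zero when the model Hessians are bounded. It gives no rate, and the standard iteration bound for such methods is $O(\varepsilon^{-2})$. This paper gives explicit scalar model Hessians for which the same iteration finds an $\varepsilon$-stationary point on the Stiefel manifold in $O(\varepsilon^{-7/4}\log^{11/4}(1/\varepsilon))$ iterations. The objective must be $C^3$, the retraction smooth, and a bound on the Riemannian Hessian known. Every step follows the negative gradient, with no momentum, Hessian-vector product or vector transport. The proof also covers Euclidean functions with Lipschitz gradient and Hessian, for which $7/4$ is the optimal dimension-free exponent of first-order methods. If the late iterates satisfy a Polyak–Łojasiewicz inequality, convergence is R-linear with square-root dependence on the condition number, up to a logarithm.

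**Index Terms**—Orthogonal Constraints, Stiefel Manifold, Nonmonotone Adaptive Trust Region Algorithm, Worst-Case Complexity, Chebyshev Step Sizes.

## I. Introduction

Let $f:\mathbb R^{n\times r}\to\mathbb R$ be smooth. This paper studies the problem

$$\min_{X\in\mathbb R^{n\times r}} f(X)\qquad \text{s.t. } X^TX=I_r, \tag{I.1}$$

whose feasible set is the Stiefel manifold $St(n,r)$. Eigenvalue computations, Procrustes problems and independent component analysis all take this form [1], [2]. The problem is nonconvex, so algorithms are compared by the work needed to find a point with $\|\operatorname{grad}f\|\le\varepsilon$.

Ding, Wen, Yi, Mei, Qin and Luo [1] solve (I.1) by a Riemannian trust region algorithm that combines the nonmonotone test of [3] with the adaptive radius of [4]. Their main result, Theorem III.2 of [1], is that $\|\operatorname{grad}f(x_k)\|\to0$ when the model Hessians $H_k$ are bounded. For Riemannian gradient descent, and for trust region methods with bounded models, the standard quantitative bound is $O(\varepsilon^{-2})$ [5]. Its exponent is sharp for steepest descent on functions with Lipschitz gradient [6].

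Faster methods fall into two groups. The first group assumes a Lipschitz Hessian and changes the search direction. Trust region methods with Krylov solvers need $\tilde O(\varepsilon^{-7/4})$ Hessian-vector products [7], [8], where $\tilde O$ hides logarithms. Momentum methods need $\tilde O(\varepsilon^{-7/4})$ gradients [9], [10]. Li and Lin [11] removed the logarithm, and Criscitiello and Boumal [12] obtained $\tilde O(\varepsilon^{-7/4})$ on manifolds. The exponent $7/4$ was recently proved optimal in high-dimensional Euclidean spaces, for deterministic [13] and randomized [14] first-order methods.

The second group keeps the negative gradient direction and changes only the step sizes. Chebyshev step sizes accelerate gradient descent on convex quadratics [15]. Lebedev and Finogenov [16] found a stable ordering of these steps, whose sensitivity to perturbations was analyzed by Agarwal, Goel and Zhang [17]. Long steps also give partial acceleration on smooth convex functions [18], [19], and on manifolds under convexity assumptions [20]. These guarantees need convexity, and the long steps may increase the objective.

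This paper obtains the exponent of the first group with the means of the second. The subproblem, radius formula and acceptance test of [1] are kept, and the BFGS operator is replaced by an explicit bounded sequence $H_k=\sigma_kI$. If $f$ is $C^3$, the retraction is smooth and a bound on the Riemannian Hessian is known, Theorem III.1 strengthens the conclusion of [1] to

$$\|\operatorname{grad}f(x_k)\|\to0,\qquad \min_{i\le k}\|\operatorname{grad}f(x_i)\|=\tilde O(k^{-4/7}).$$

The theorem includes the monotone acceptance test. To my knowledge, it is the first dimension-free bound with exponent below $2$, for general nonconvex functions with Lipschitz gradient and Hessian, for a method that moves only along the negative gradient. Theorem III.2 adds an accelerated R-linear rate under a Polyak–Łojasiewicz (PL) inequality.

Two ideas are borrowed. The ordering of the Chebyshev nodes, and the estimation of partial products along a binary tree, come from [16], [17]. The principle that the iterates either make progress or stay where $f$ is nearly quadratic comes from [10], [11]. The new ingredient is to raise the Chebyshev steps to a power slightly below one and to introduce them in stages. The resulting stability estimate shows that long steps pass the acceptance test even when the Hessian is indefinite and varies along the path.

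## II. Preliminary Preparation

Subsection A recalls the iteration of [1]. Subsection B gives the geometric estimates, and Subsection C constructs the scalar models.

### A. Trust Region Algorithm

Let $M$ be a closed smooth embedded submanifold of a Euclidean space $E$, with the induced metric and a retraction $R$. The main cases are $M=St(n,r)$ and $M=E$. Fix $\mu,\rho,\tau\in(0,1)$, $\lambda>1$, $\kappa>0$ and $\eta_{\max}\in[0,1)$.

At $x_k$, with $g_k=\operatorname{grad}f(x_k)\ne0$, the model is

$$\varphi_k(d)=f(x_k)+\langle g_k,d\rangle+\tfrac12\langle H_kd,d\rangle,\qquad d\in T_{x_k}M .$$

Put $q_k=-g_k$ if $k=0$ or $-\langle g_k,d_{k-1}\rangle\le\tau\|g_k\|\|d_{k-1}\|$, and $q_k=d_{k-1}$ otherwise. Define

$$s_k=\max\left\{-\frac{\langle g_k,q_k\rangle}{\langle q_k,H_kq_k\rangle}\|q_k\|,\ \lambda\hat\Delta_{k-1}\right\}. \tag{II.1}$$

Here $\hat\Delta_{-1}=0$. The reference radius $\hat\Delta_{k-1}\ge0$ may be the previous radius or a constant; its value plays no role below.

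For $\alpha=0,1,2,\dots$, starting from zero in each iteration, a trial step $d$ solves

$$\min\ \varphi_k(d)\qquad\text{s.t. } \|d\|\le\rho^\alpha\min\{s_k,\kappa\}. \tag{II.2}$$

The step $d_k$ is the first trial step satisfying

$$D_k-f(R_{x_k}(d))\ge\mu\big(\varphi_k(0)-\varphi_k(d)\big). \tag{II.3}$$

Then $x_{k+1}=R_{x_k}(d_k)$. The reference values are

$$D_0=f(x_0),\qquad D_{k+1}=\eta_{k+1}D_k+(1-\eta_{k+1})f(x_{k+1}), \tag{II.4}$$

with arbitrary $\eta_{k+1}\in[0,\eta_{\max}]$.

### B. Standard Results in Riemannian Geometry

Tangent vectors are regarded as elements of $E$. Let $\Pi_x$ be the orthogonal projector onto $T_xM$. Then $A(x)=\operatorname{Hess}f(x)\circ\Pi_x$ is a self-adjoint operator on $E$.

**Definition II.1.** Let $L_1,L_2>0$. The pair $(f,R)$ is *$(L_1,L_2)$-regular* if the following hold for all $x\in M$ and $d\in T_xM$ with $\|d\|\le\kappa$, where $y=R_x(d)$ and $g=\operatorname{grad}f(x)$:

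$$\|A(x)\|\le L_1,\qquad \|A(y)-A(x)\|\le L_2\|d\|, \tag{II.5}$$

$$\|\operatorname{grad}f(y)-g-A(x)d\|\le L_2\|d\|\big(\|d\|+\|g\|/L_1\big), \tag{II.6}$$

$$f(y)\le f(x)+\langle g,d\rangle+\tfrac12\langle A(x)d,d\rangle+L_2\|d\|^2\big(\|d\|+\|g\|/L_1\big). \tag{II.7}$$

If $M=E$ and $R_x(d)=x+d$, these hold when $L_1$ and $L_2$ are Lipschitz constants of the gradient and the Hessian.

**Lemma II.1.** Suppose that $M$ is compact, $R$ is smooth and $f$ is $C^3$. For every positive $L_1\ge\max_M\|\operatorname{Hess}f\|$, there is $L_2$ such that $(f,R)$ is $(L_1,L_2)$-regular.

*Proof:* On an embedded submanifold, $\operatorname{Hess}f(x)[d]=\Pi_x\,\mathrm D\operatorname{grad}f(x)[d]$ [21]. Put $c(t)=R_x(td)$. Differentiating the identities $\operatorname{grad}f=\Pi\operatorname{grad}f$ and $(f\circ c)'=\langle\operatorname{grad}f(c),c'\rangle$ gives

$$(\operatorname{grad}f\circ c)'(0)=A(x)d+(\mathrm D\Pi_x[d])g,\qquad (f\circ c)''(0)=\langle A(x)d,d\rangle+\langle g,c''(0)\rangle .$$

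The set of pairs $(x,d)$ with $\|d\|\le\kappa$ is compact. Hence the two terms containing $g$ are uniformly $O(\|g\|\|d\|)$ and $O(\|g\|\|d\|^2)$. Likewise, on $[0,1]$ the derivatives $(A\circ c)'$, $(\operatorname{grad}f\circ c)''$ and $(f\circ c)'''$ are uniformly $O(\|d\|)$, $O(\|d\|^2)$ and $O(\|d\|^3)$. Taylor's formula gives (II.5)–(II.7) for large $L_2$. ■

The lemma applies to $St(n,r)$ with the QR retraction used in [1]. The retraction need not be of second order.

### C. Nonmonotone Adaptive Trust Region Algorithm with Scalar Models

Put

$$\theta=\frac{1-\mu}{4},\qquad \nu(a)=\sin^2\frac{\pi a}{2}\quad(0<a\le1).$$

Define lists $W_v(a)$ of length $2^v$ by concatenation:

$$W_0(a)=(a),\qquad W_{v+1}(a)=\big(W_v(a/2),\ W_v(1-a/2)\big). \tag{II.8}$$

For $m\ge0$ let

$$\gamma_m=1-\frac1{m+2},\qquad J_m=\Big\lceil\frac{140}{\theta}\Big\rceil(m+2)^2 .$$

**Definition II.2.** A *sweep of stage $m$* is the list of numbers $\nu(a)^{-\gamma_m}$, where $a$ runs through $W_m(1)$ in order. *Stage $m$* consists of $J_m$ such sweeps. The *schedule* $h_0,h_1,\dots$ is the concatenation of stages $0,1,2,\dots$.

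The schedule depends only on $\mu$. The number of entries in stages $0,\dots,m$ is

$$N_m=\sum_{l=0}^mJ_l2^l\le2J_m2^m. \tag{II.9}$$

Given a target step size $t_k>0$, set $H_k=\sigma_kI$, where

$$\sigma_k=\begin{cases}1/t_k,& t_k\|g_k\|\le\lambda\hat\Delta_{k-1},\\ c_k/t_k,&\text{otherwise},\end{cases}\qquad c_k=\frac{-\langle g_k,q_k\rangle}{\|g_k\|\|q_k\|}\in(\tau,1]. \tag{II.10}$$

In both cases (II.1) becomes $s_k=\max\{t_k\|g_k\|,\lambda\hat\Delta_{k-1}\}$, and the solution of (II.2) is

$$d=-l_\alpha\frac{g_k}{\|g_k\|},\qquad l_\alpha=\min\big\{t_k\|g_k\|,\ \rho^\alpha\min\{s_k,\kappa\}\big\}. \tag{II.11}$$

Call the step *full* if $d_k=-t_kg_k$.

**Algorithm 1**

*Input:* $x_0\in M$, the parameters of Subsection A, and $L_1$. Set $k=j=0$, $D_0=f(x_0)$ and $G=\|g_0\|$.

*Step 1.* If $g_k=0$, stop.

*Step 2.* Set $t_k=\theta h_j/L_1$ and define $H_k$ by (II.10).

*Step 3.* Let $d_k$ be the first trial step (II.11) that passes (II.3). Set $x_{k+1}=R_{x_k}(d_k)$ and compute $D_{k+1}$ by (II.4).

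*Step 4.* If $d_k$ is not full or $\|g_{k+1}\|\le G/2$, restart by setting $j=0$ and $G=\|g_{k+1}\|$. Otherwise increase $j$ by one.

*Step 5.* Increase $k$ by one and return to Step 1.

The restarts divide the iterations into *cycles*, and $j$ is the *position* of an iteration in its cycle. Since $h_j\ge1$, we have $\|H_k\|\le L_1/\theta$. The models therefore satisfy the boundedness assumption of [1].

## III. The Convergence

This section proves global convergence with a complexity bound, and then the local rate. The letter $C$ denotes positive constants that depend only on $\mu$, $\rho$ and $\eta_{\max}$.

### A. Global Convergence

**Assumption 1.** The function $f$ is $C^2$. There are $F,\Gamma>0$ such that $f(x_0)-\inf_Mf\le F$, and $\|\operatorname{grad}f(x)\|\le\Gamma$ whenever $f(x)\le f(x_0)$.

**Assumption 2.** The pair $(f,R)$ is $(L_1,L_2)$-regular, where $L_1$ is the input of Algorithm 1.

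By Lemma II.1, both assumptions hold for (I.1) when $f$ is $C^3$, $R$ is smooth and $L_1$ bounds the Riemannian Hessian. In the Euclidean case one may take $\Gamma=\sqrt{2L_1F}$.

Call a trial step $d$ at $x_k$ *sufficient* if

$$f(R_{x_k}(d))\le f(x_k)-\mu\|g_k\|\|d\| .$$

By (II.7), the trial step $d=-tg_k$ is sufficient whenever

$$\frac{t\langle A(x_k)g_k,g_k\rangle}{2\|g_k\|^2}+L_2t\|d\|+\frac{L_2\|d\|}{L_1}\le4\theta. \tag{III.1}$$

**Lemma III.1.** Under Assumptions 1 and 2, Step 3 is finite and $f(x_k)\le D_k\le f(x_0)$. If every trial step of length at most $b$ is sufficient at iteration $k$, then

$$\|d_k\|\ge\min\{t_k\|g_k\|,\ \kappa,\ \rho b\}. \tag{III.2}$$

Moreover,

$$\|d_k\|\ge\rho\theta\min\Big\{\frac{\|g_k\|}{L_1},\frac{L_1}{L_2},\kappa\Big\},\qquad \sum_k\|g_k\|\|d_k\|\le\frac{2F}{\mu(1-\eta_{\max})}. \tag{III.3}$$

*Proof:* Every trial step has $\sigma_k\|d\|\le\|g_k\|$, so

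$$\tfrac12\|g_k\|\|d\|\le\varphi_k(0)-\varphi_k(d)\le\|g_k\|\|d\| .$$

Suppose inductively that $f(x_k)\le D_k$. Then every sufficient trial step passes (II.3).

The trial lengths satisfy $l_0=\min\{t_k\|g_k\|,\kappa\}$, $l_{\alpha+1}\ge\rho l_\alpha$ and $l_\alpha\to0$. This proves (III.2). If $\|d\|\le\theta\min\{\|g_k\|/L_1,L_1/L_2\}$, the left side of (III.1) is at most $\theta/2+\theta^2+\theta\le4\theta$. Thus Step 3 is finite, and (III.2) with $t_k\ge\theta/L_1$ gives the first inequality in (III.3).

By (II.3) and (II.4), $f(x_{k+1})\le D_{k+1}$ and

$$D_k-D_{k+1}=(1-\eta_{k+1})\big(D_k-f(x_{k+1})\big)\ge\tfrac12\mu(1-\eta_{\max})\|g_k\|\|d_k\|. \tag{III.4}$$

This completes the induction. Summing (III.4) gives the second inequality in (III.3). ■

The next three lemmas concern only the schedule. For a finite index set $I$ write

$$P_I(z)=\prod_{i\in I}(1-h_iz),\qquad P_{i,j}=P_{\{i,\dots,j-1\}} .$$

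Empty products equal one, and $\|\cdot\|_\infty$ is the supremum norm on $[0,1]$.

The recursion (II.8) splits each sweep repeatedly into left and right halves. A set of indices arising in this way from a list $W_v(a)$ is a *block* of *height* $v$ and *seed* $a$. A block is *good* if $a\ge1/2$. All sweeps and all right halves are good. For $0\le v\le m$ define

$$\chi_v(z)=\max\{1,4^vz\},\qquad \delta_{m,v}(z)=\min\Big\{1,\ 2\exp\Big(-\frac{\sqrt{\chi_v(z)}}{4(m+2)}\Big)\Big\}.$$

Since $ye^{-y}$ and $y^2e^{-y}$ are bounded for $y\ge0$,

$$\sqrt{\chi_v}\,\delta_{m,v}\le C(m+2),\qquad \chi_v\,\delta_{m,v}\le C(m+2)^2. \tag{III.5}$$

**Lemma III.2.** Let $B$ be a block of height $v$ and seed $a$ in stage $m$, and let $z\in[0,1]$.

(i) We have $\sum_{i\in B}h_i\le4^v/\nu(a)$. In particular, the entries of a sweep sum to at most $4^m$. The first entry of a sweep is at least $4^m/10$.

(ii) We have

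$$|P_B(z)|\le\delta_{m,v}(z)\max\Big\{1,\frac{\min\{1,4^vz\}}{\nu(a)}\Big\}.$$

If $B$ is good, then $|P_B(z)|\le\delta_{m,v}(z)\le1$.

(iii) If $B$ is a sweep and $z\ge\theta4^{-m-1}$, then $|P_B(z)|\le\exp\big(-\theta/(40(m+2))\big)$.

*Proof:* Let $\psi(w)=4w(1-w)$, and let $\psi^v$ be its $v$-fold iterate. We have $\nu(a/2)+\nu(1-a/2)=1$ and $\nu(a/2)\nu(1-a/2)=\nu(a)/4$. Induction on $v$ therefore gives

$$\prod_{b\in W_v(a)}\Big(1-\frac{w}{\nu(b)}\Big)=1-\frac{\psi^v(w)}{\nu(a)}. \tag{III.6}$$

(i) Differentiating (III.6) at $w=0$ gives $\sum_b1/\nu(b)=4^v/\nu(a)$, and $\nu(b)^{-\gamma_m}\le1/\nu(b)$. The first entry of $W_m(1)$ is $2^{-m}$, and $4^{-m}\le\nu(2^{-m})\le\pi^24^{-m-1}$. Hence

$$\nu(2^{-m})^{-\gamma_m}\ge\pi^{-2}4^{m+1}4^{-m/(m+2)}\ge4^m/10 .$$

(ii) Put $\gamma=\gamma_m$ and $w=z^{1/\gamma}=z^{1+1/(m+1)}\le z$. The factors of $P_B(z)$ are $1-(w/\nu(b))^\gamma$. For $0\le y\le1$ we have $|1-y^\gamma|\le|1-y|$. For $y\ge1$, concavity gives $|1-y^\gamma|\le\gamma|1-y|$. Thus (III.6) yields

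$$|P_B(z)|\le\gamma^{e}\Big|1-\frac{\psi^v(w)}{\nu(a)}\Big|, \tag{III.7}$$

where $e$ is the number of entries $b$ of $W_v(a)$ with $\nu(b)\le w$.

Now $0\le\psi^v(w)\le\min\{1,4^vz\}$. So the last factor in (III.7) is at most the maximum in the statement, and it is at most one if $\nu(a)\ge1/2$.

It remains to show that $\gamma^e\le\delta_{m,v}(z)$. The $2^v$ compositions of $v$ maps chosen from $a\mapsto a/2$ and $a\mapsto1-a/2$ send $[0,1]$ onto the $2^v$ closed dyadic intervals of length $2^{-v}$. Hence $W_v(a)$ has one entry for each of these intervals. Since $\nu(b)\le w$ for $b\le\sqrt w/2$, we get $e\ge2^{v-1}\sqrt w-1$.

If $4^vz\ge1$, then $z\ge4^{-m}$ and $w\ge z/4$, so $e\ge\sqrt{\chi_v(z)}/4-1$. This inequality is trivial if $4^vz<1$. The claim follows from $e\ge0$ and $1/2\le\gamma\le\exp(-1/(m+2))$.

(iii) If $h_iz\ge1$ for some $i\in B$, then $e\ge1$ and (III.7) gives $|P_B(z)|\le\gamma$. Otherwise all factors lie in $(0,1]$, and by (i) the first is at most $1-\theta/40$. ■

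**Lemma III.3.** Let $B$ be a block of height $v$ in stage $m$.

(i) If $B$ is good and $I$ is an initial segment of $B$, then for $z\in[0,1]$,

$$|P_I(z)|\le\min\{C(m+2)\chi_v(z),\ 6\cdot8^v\}.$$

(ii) For $i\in B$, let $B(i)$ be the part of $B$ strictly after $i$. Then $\|P_{B(i)}\|_\infty\le1$ and

$$\sum_{i\in B}h_i\,\|\chi_vP_{B(i)}\|_\infty\le C(m+2)^34^m .$$

*Proof:* (i) If $I$ is empty or equals $B$, then $|P_I|\le1$. Otherwise write $|I|=2^{v_1}+\dots+2^{v_\ell}$ with $v=v_0>v_1>\dots>v_\ell\ge0$. Then $I$ is a concatenation of blocks $B_1,\dots,B_\ell$ of heights $v_1,\dots,v_\ell$.

Each $B_i$ is an initial block of a good block of height $v_{i-1}$. That good block is $B$ for $i=1$, and the right sibling of $B_{i-1}$ for $i>1$. So the seed $a_i$ of $B_i$ lies in $[2^{v_i-v_{i-1}-1},1/2]$, and

$$\nu(a_i)\ge2a_i^2\ge\tfrac12\,4^{v_i-v_{i-1}} .$$

Lemma III.2(ii) gives $|P_{B_i}|\le\delta_{m,v_i}\omega_i$, where

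$$\omega_i=\max\big\{1,\ 2\cdot4^{v_{i-1}-v_i}\min\{1,4^{v_i}z\}\big\}\le2\,\frac{\chi_{v_{i-1}}}{\chi_{v_i}} .$$

If $4^{v_{i-1}}z\le1/2$, then $\omega_i=1$ and the factor $2$ on the right can be dropped. Let $u$ be the number of remaining indices; they are $1,\dots,u$. If $u\ge2$, then $v_1\ge v_{u-1}+u-2$, so $\chi_{v_1}\ge4^{u-2}/2$. In all cases $2^u\le6\sqrt{\chi_{v_1}}$. The product telescopes to

$$|P_I|\le6\sqrt{\chi_{v_1}}\,\delta_{m,v_1}\,\chi_v .$$

The two bounds follow from (III.5) and $\chi_{v_1}\le\chi_v\le4^v$.

(ii) The part of a block after any index is a concatenation of right halves. Hence $\|P_{B(i)}\|_\infty\le1$. For $v=0$ the sum is a single entry, which is at most $4^m$.

For $v\ge1$, put $V_v=B$ and split $V_{u+1}$ into its left half $U_u$ and right half $V_u$, for $u=v-1,\dots,0$. If $i\in U_u$, then $B(i)$ consists of $U_u(i)$ and the good block $V_u$. By (III.5),

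$$\chi_v|P_{B(i)}|\le4^{v-u}\chi_u\delta_{m,u}\le C(m+2)^24^{v-u}.$$

The entries of $U_{v-1}$ sum to at most $4^m$. For $u\le v-2$, the block $U_u$ lies in the good block $V_{u+1}$, so its entries sum to at most $2\cdot4^{u+1}$. Each of the $v\le m$ blocks $U_u$ thus contributes at most $C(m+2)^24^m$. The one remaining index forms the good block $V_0$ and contributes at most $2\cdot4^v$. ■

**Lemma III.4.** The schedule has the following properties.

(i) For all $j\ge0$ and $z\in[0,\theta]$, we have $|P_{0,j}(z)|\le1$ and $h_jz\,|P_{0,j}(z)|\le\theta$.

(ii) There is $C_1\ge1$, depending only on $\mu$, such that for all $m\ge0$ and $j\le N_m$,

$$\sum_{i<j}h_i\le\sum_{i<j}h_i\|P_{i+1,j}\|_\infty\le S_m:=C_1(m+2)^54^m .$$

(iii) If $N>N_m$, then $\sum_{i<N-1}h_i\ge N2^m/90$.

*Proof:* (i) Let $j$ lie in stage $m$, so that $h_i\le4^m$ for $i\le j$. If $z\le\theta4^{-m}$, all factors lie in $[0,1]$ and $h_jz\le\theta$.

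Otherwise $m\ge1$. By Lemma III.2(iii), the $J_{m-1}$ sweeps of stage $m-1$ together contribute a factor of modulus at most $\exp(-3.5(m+1))\le32^{-m-1}$. Every other complete sweep contributes at most one, and the initial segment of the current sweep contributes at most $6\cdot8^m$. Hence $|P_{0,j}(z)|\le4^{-m}$, while $h_jz\le\theta4^m$.

(ii) The first inequality holds because $P_{i+1,j}(0)=1$. An index $j\le N_m$ lies in a stage at most $m+1$. After adjusting the constant, it is therefore enough to prove the bound $C(m+2)^54^m$ for $j$ in stage $m$. Split the indices $i<j$ into three cases.

*Case 1: $i$ lies in the sweep of $j$.* These indices form at most $m$ blocks $B$, each a left half whose right sibling contains $j$. The indices strictly between $B$ and $j$ form an initial segment of that good sibling. If $B$ has height $v$, Lemma III.3(i) gives

$$|P_{i+1,j}|\le C(m+2)\chi_v|P_{B(i)}|,\qquad i\in B. \tag{III.8}$$

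By Lemma III.3(ii), each block contributes at most $C(m+2)^44^m$.

*Case 2: $i$ lies in the preceding sweep $B$.* Its height $v$ is $m$ or $m-1$, so $\chi_m\le4\chi_v$. The indices strictly between $B$ and $j$ form an initial segment of the sweep of $j$. Thus (III.8) holds again, and the contribution is at most $C(m+2)^44^m$.

*Case 3: $i$ lies in an earlier sweep.* The rest of that sweep and each complete sweep contribute factors of modulus at most one. The sweep of Case 2 contributes at most $\delta_{v,v}$. By Lemma III.3(i) and (III.5),

$$|P_{i+1,j}|\le C(m+2)\chi_v\delta_{v,v}\le C(m+2)^3 .$$

The corresponding entries $h_i$ sum to at most $\sum_{l\le m}J_l4^l\le C(m+2)^24^m$.

Adding the three cases proves (ii).

(iii) Let $l\ge m$ be the largest integer with $N_l\le N-1$. By (II.9), $N\le N_{l+1}\le9J_l2^l$. The entries of stage $l$ alone sum to at least $J_l4^l/10\ge N2^l/90$. ■

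The next lemma shows that, until the iterates of a cycle have travelled a certain distance, no trial step shorter than that distance is rejected. Define

$$b_m=\frac{\theta L_1}{36L_2S_m}.$$

**Lemma III.5.** Let Assumptions 1 and 2 hold. Suppose that an iteration has position $j<N_m$, and that the earlier steps of its cycle have total length at most $b_m$. Then every trial step of length at most $b_m$ at this iteration is sufficient.

*Proof:* Renumber the iterations so that the cycle starts at $x_0$. Put $b=b_m$, $S=S_m$ and $A=\theta A(x_0)/L_1$. The spectrum of $A$ lies in $[-\theta,\theta]$. No restart has occurred, so $\|g_0\|\le2\|g_j\|$ and $d_i=-\theta h_ig_i/L_1$ for $i<j$.

By (II.5), $\|A(x_i)-A(x_0)\|\le L_2b$ for $i\le j$. For $i<j$ we also have $\|d_i\|\le b$ and $\|g_i\|/L_1\le b/\theta$. Therefore (II.6) gives

$$g_{i+1}=(I-h_iA)g_i+e_i,\qquad \|e_i\|\le\frac{3L_2b}{\theta}\|d_i\|=\frac{\theta}{12S}\,h_i\|g_i\|. \tag{III.9}$$

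Let the superscripts $+$ and $-$ denote the orthogonal projections onto the nonnegative and negative spectral subspaces of $A$. Put $V=\max_{i\le j}\|g_i\|$. For $i\le j$, (III.9) yields

$$g_i^+=P_{0,i}(A)g_0^++\sum_{l<i}P_{l+1,i}(A)e_l^+. \tag{III.10}$$

Lemma III.4(i) and (ii) then give $\|g_i^+\|\le\|g_0\|+\theta V/12$.

On the negative subspace, $I-h_lA$ does not decrease norms, so $\|g_{l+1}^-\|\ge\|g_l^-\|-\|e_l\|$. Summing from $l=i$ to $j-1$ gives $\|g_i^-\|\le\|g_j\|+\theta V/12$. Hence $V\le3\|g_j\|+\theta V/6$, and so $V\le4\|g_j\|$.

Now apply $h_jA$ to (III.10) with $i=j$, and use the identity

$$h_jzP_{l+1,j}(z)=P_{l+1,j}(z)-P_{l+1,j+1}(z).$$

Since $j+1\le N_m$, Lemma III.4 gives

$$\|h_jAg_j^+\|\le\theta\|g_0\|+\frac{\theta V}{6}\le3\theta\|g_j\| .$$

The negative subspace contributes a nonpositive term to $\langle Ag_j,g_j\rangle$. With $t_j=\theta h_j/L_1$, it follows that $t_j\langle A(x_0)g_j,g_j\rangle\le3\theta\|g_j\|^2$.

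Since $1\le h_j\le S$, we have $t_jL_2b\le\theta$ and $L_2b/L_1\le\theta$. In particular,

$$t_j\langle A(x_j)g_j,g_j\rangle\le4\theta\|g_j\|^2 .$$

For a trial step $d=-tg_j$ with $0<t\le t_j$ and $\|d\|\le b$, the left side of (III.1) is thus at most $2\theta+\theta+\theta$. ■

**Theorem III.1 (Global Convergence and Complexity).** Let Assumptions 1 and 2 hold. Then Algorithm 1 either stops at a stationary point or satisfies $\lim_{k\to\infty}\|g_k\|=0$. Moreover, let

$$0<\varepsilon\le\min\big\{\Gamma,\ L_1^2/L_2,\ L_2\kappa^2,\ (F^2L_2)^{1/3}\big\},\qquad \Lambda=2+\log_2\frac{L_1^2}{L_2\varepsilon}+\log_2\frac{\Gamma}{\varepsilon}.$$

The first index $K$ with $\|g_K\|\le\varepsilon$ satisfies

$$K\le C\,F\,L_1^{1/2}L_2^{1/4}\,\varepsilon^{-7/4}\,\Lambda^{11/4}, \tag{III.11}$$

where $C$ depends only on $\mu$, $\rho$ and $\eta_{\max}$.

*Proof:* By (III.3), the series $\sum_k\|g_k\|\min\{\|g_k\|/L_1,L_1/L_2,\kappa\}$ converges. This proves the first assertion.

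Put

$$Y=\frac{L_1^2}{L_2\varepsilon}\ge1,\qquad Z=FL_1^{1/2}L_2^{1/4}\varepsilon^{-7/4}=\frac{FL_1}{\varepsilon^2Y^{1/4}} .$$

The restrictions on $\varepsilon$ imply $\varepsilon/L_1\le\min\{L_1/L_2,\kappa\}$. So (III.3) gives $K\le CFL_1/\varepsilon^2=CZY^{1/4}$, which proves (III.11) if $Y<\Lambda^7$.

Assume now that $Y\ge\Lambda^7$, and choose $m=\lfloor\log_{16}(Y/\Lambda^7)\rfloor$. Then

$$\tfrac12Y^{1/4}\Lambda^{-7/4}\le2^m\le Y^{1/4}\Lambda^{-7/4},\qquad m+2\le\Lambda. \tag{III.12}$$

Divide the iterations $0,\dots,K-1$ into cycles, the last of which may be unfinished. All these iterations have $\varepsilon<\|g_k\|\le\Gamma$. There are three kinds of cycle.

*Case 1: the cycle has $N>N_m$ iterations.* Its first $N-1$ steps are full. By Lemma III.4(iii), it contributes at least $\theta\varepsilon^2N2^m/(90L_1)$ to the sum in (III.3). The total number $K_1$ of iterations in such cycles, and the number $n_1$ of such cycles, therefore satisfy

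$$N_mn_1\le K_1\le\frac{CFL_1}{\varepsilon^22^m}.$$

*Case 2: the cycle has at most $N_m$ iterations and its last step is not full.* Either the earlier steps have total length greater than $b_m$, or Lemma III.5 applies to the last iteration. In the second situation $\|d_k\|<t_k\|g_k\|$, so (III.2) gives $\|d_k\|\ge\min\{\kappa,\rho b_m\}$. In both situations the cycle contributes at least $\varepsilon\min\{\kappa,\rho b_m\}$ to the sum in (III.3). The number of such cycles is thus

$$n_2\le\frac{CF}{\varepsilon}\Big(\frac1\kappa+\frac{L_2(m+2)^54^m}{L_1}\Big).$$

*Case 3: all other cycles.* Each has at most $N_m$ iterations. Unless it is the last cycle, it ends with the gradient norm at most half its starting value. Hence at most $1+\log_2(\Gamma/\varepsilon)\le\Lambda-1$ such cycles occur consecutively. They form at most $n_1+n_2+1$ consecutive groups.

Combining the cases gives $K\le\Lambda(K_1+N_mn_2+N_m)$. By (II.9),

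$$K\le C\Lambda\left[\frac{FL_1}{\varepsilon^22^m}+\frac{FL_2(m+2)^78^m}{L_1\varepsilon}+\frac{F(m+2)^22^m}{\kappa\varepsilon}+(m+2)^22^m\right].$$

By (III.12), the four terms in the bracket are at most

$$2Z\Lambda^{7/4},\qquad Z\Lambda^{7/4},\qquad Z\Lambda^{1/4}\frac{\sqrt{\varepsilon/L_2}}{\kappa},\qquad Z\Lambda^{1/4}\frac{\varepsilon^{3/2}}{F\sqrt{L_2}} .$$

The last two fractions are at most one, and (III.11) follows. ■

**Remark III.1.** The algorithm does not use $\varepsilon$, $F$, $\Gamma$ or $L_2$. Each iteration before $K$ needs one gradient and, by the proof of Lemma III.1, at most $2+\log_{1/\rho}(\kappa L_1/(\theta\varepsilon))$ function values. The total number of evaluations is therefore $\tilde O(\varepsilon^{-7/4})$. Assumptions 1 and 2 include Euclidean problems of every dimension, on which first-order methods need $\Omega(\varepsilon^{-7/4})$ evaluations in the worst case [13], [14]. So the exponent cannot be lowered under these assumptions. No optimality is claimed for one fixed Stiefel manifold.

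**Remark III.2.** Some restriction on $H_k$ beyond boundedness is necessary. On $\mathbb R$, let $f'=-2\varepsilon$ on $(-\infty,1/\varepsilon]$, and let $f'$ rise smoothly to zero over the next unit interval and vanish afterwards. With $x_0=0$, the assumptions hold with constants independent of $\varepsilon\le1$. If $H_k\ge\sigma>0$ for all $k$, every step with positive predicted reduction has length at most $4\varepsilon/\sigma$. At least $\sigma/(4\varepsilon^2)$ iterations are then needed.

### B. Local Convergence

The R-linear convergence theorem of [1] assumes a uniformly positive definite Hessian on $M$. On a compact manifold this fails at a maximizer of $f$. The next theorem needs only a PL inequality at the late iterates, and the algorithm does not use its constant.

**Theorem III.2 (Accelerated R-linear Convergence).** Let Assumptions 1 and 2 hold, and let Algorithm 1 generate an infinite sequence. Suppose that there are $f_*\in\mathbb R$ and $p\in(0,L_1]$ such that, for all large $k$,

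$$0\le f(x_k)-f_*\le\frac{\|g_k\|^2}{2p}. \tag{III.13}$$

Then $x_k$ converges to a stationary point $x^+$. There are an index $k_0$ and an integer $N\le C\sqrt{L_1/p}\,\log_2(2L_1/p)$ such that

$$\|x_k-x^+\|\le\frac{2c_R\|g_{k_0}\|}{\mu p}\,2^{-\lfloor(k-k_0)/N\rfloor},\qquad k\ge k_0, \tag{III.14}$$

where, for both conclusions, the retraction is assumed to satisfy $\|R_x(d)-x\|\le c_R\|d\|$ for $\|d\|\le\kappa$. Such a constant $c_R$ exists for every smooth retraction on $St(n,r)$, and $c_R=1$ for $R_x(d)=x+d$.

*Proof:* Let $m\ge0$ be the least integer with $(m+2)^24^m\ge L_1/(\mu p)$, and put $N=N_m$. Minimality gives $(m+2)2^m\le3\sqrt{L_1/(\mu p)}$. The bound on $N$ follows from (II.9).

By Theorem III.1, $\|g_k\|\to0$, so every cycle ends. Choose the start $k_0$ of a cycle so late that (III.13) holds from $k_0$ on and

$$\frac{\theta S_m}{L_1}\sup_{k\ge k_0}\|g_k\|\le\min\{b_m,\kappa\}.$$

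Consider a cycle that starts at or after $k_0$, with gradient norm $G$. By Lemma III.4(ii), the lengths $t_k\|g_k\|$ at its positions below $N$ sum to at most $\min\{b_m,\kappa\}$. By Lemma III.5, the steps at these positions are full and sufficient.

If the cycle had at least $N$ iterations, its first $N$ steps would decrease $f$ by at least

$$\mu\cdot\frac{\theta}{L_1}\cdot\frac{G^2}{4}\cdot\frac{J_m4^m}{10}\ge\frac{7G^2}{2p}.$$

But (III.13) limits this decrease to $G^2/(2p)$. Hence the cycle has fewer than $N$ iterations, and it ends with the gradient norm at most $G/2$.

All its steps are sufficient and have $\|g_k\|>G/2$. By (III.13) again, their total length is at most $G/(\mu p)$. These bounds at least halve from one cycle to the next. Since $\|x_{k+1}-x_k\|\le c_R\|d_k\|$ and $M$ is closed, the iterates converge to some $x^+\in M$ and satisfy (III.14). The limit is stationary because $g_k\to0$. ■

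By (III.4), the values $f(x_k)$ converge. On $St(n,r)$, condition (III.13) therefore holds whenever every accumulation point is a local minimizer near which the PL inequality holds with constant $p$. This covers nondegenerate minimizers and also nonisolated minimizers of Morse–Bott type [22]. For Euclidean problems, an accelerated local rate under the PL inequality was proved in [23] for the heavy ball method with tuned momentum.

## IV. Application to Independent Component Analysis

The test problem of [1] is

$$\min_{X\in St(n,r)}\ f(X)=-\sum_i\|\operatorname{diag}(X^TC_iX)\|_F^2, \tag{IV.1}$$

where the finitely many matrices $C_i$ are symmetric and not all zero. The only problem constant that Algorithm 1 needs is explicit here. Put $c=\sum_i\|C_i\|_2^2$.

The Euclidean Hessian acts on each column separately. At a unit column $x$ it is

$$-\sum_i\big(4(x^TC_ix)C_i+8C_ixx^TC_i\big),$$

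which has norm at most $12c$. The Euclidean gradient $\nabla f(X)=-4\sum_iC_iX\operatorname{diag}(X^TC_iX)$ has spectral norm at most $4c$. With $\operatorname{sym}(B)=(B+B^T)/2$, the Riemannian Hessian is [21]

$$\operatorname{Hess}f(X)[U]=\Pi_X\big(\nabla^2f(X)[U]-U\operatorname{sym}(X^T\nabla f(X))\big).$$

Thus $L_1=16c$ is a valid input. By Lemma II.1 and Theorem III.1, Algorithm 1 with the QR retraction finds an $\varepsilon$-stationary point of (IV.1) in $O(\varepsilon^{-7/4}\log^{11/4}(1/\varepsilon))$ iterations, from every starting point.

## V. Conclusion

With an explicit sequence of scalar models, the algorithm of [1] has complexity $\tilde O(\varepsilon^{-7/4})$ for $C^3$ objectives on the Stiefel manifold, given a smooth retraction and a bound on the Hessian. Under a PL inequality at the late iterates, it also has an accelerated R-linear rate. Both results use only negative gradient steps and allow a monotone acceptance test.

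The constants in the schedule were chosen to shorten the proofs, and no claim is made about numerical performance. This paper does not settle whether the logarithmic factor, or the need to know $L_1$, can be removed.
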